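\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Cb}{\mathbf C}
\newcommand{\Hb}{\mathbf H}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\sc A short proof of the asymptotic properties of QML estimators
for time-dependent VARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the theorem of Alj, Ley \& M\'elard (2015) on strong
consistency and asymptotic normality of Gaussian quasi-maximum likelihood
estimators in VARMA models with time-dependent coefficients. As printed,
its assumptions bound derivatives only at the true parameter, and two
examples show that both conclusions can then fail. Once two of the
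printed bounds, those on third derivatives, are required on a
neighbourhood, both conclusions follow from two elementary lemmas and the
classical Taylor argument. No other assumption is strengthened and several
are dropped. The proof works on shrinking balls, and so needs neither
mixingales nor any limit theorem for third derivatives.
\end{abstract}

\section{Introduction}

Likelihood theory for stationary vector autoregressive-moving average
(VARMA) models rests on the ergodic theorem, see Hannan \& Deistler (1988).
That tool is lost when the coefficients are deterministic functions of
time. Univariate models of this kind were treated by Kwoun \& Yajima
(1986), Bibi \& Francq (2003) and Azrak \& M\'elard (2006), and
multivariate models in rescaled time by Dahlhaus (2000). For
time-dependent VARMA (tdVARMA) models without rescaling, the reference
result is Theorem~3.1 of Alj, Ley \& M\'elard (2015), henceforth ALM. It
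asserts that the Gaussian quasi-likelihood has a strongly consistent and
asymptotically normal sequence of local maximizers.

ALM verify the conditions of Klimko \& Nelson (1978) term by term. This
involves explicit fourth-order moment formulas, three different strong
laws and five families of mixingales. The computations are placed in a
separate technical appendix, whose 2016 version has 34 pages (Alj et al.,
2016). Our purpose is to give a short and complete proof.

The statement first needs a correction. \emph{Read literally, the theorem
is false}, because nothing in its assumptions controls the model uniformly
in time away from the true parameter. Section~\ref{s:ex} gives
counterexamples to both conclusions. We therefore require ALM's two bounds
on third derivatives to hold on some neighbourhood of the true parameter,
and we show that neither requirement can be omitted. With this one change
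we prove both conclusions, for all dimensions and orders, and for
heteroscedastic, non-Gaussian and non-identically distributed innovations.

The simplification comes from minimizing over a ball whose radius shrinks
a little more slowly than $n^{-1/2}$. On that ball, a first-moment bound
and Kronecker's lemma allow the Hessian to be replaced by its value at the
centre. At the centre, the Hessian and the conditional covariance of the
score are quadratic polynomials in one linear process, so a single strong
law handles both.

Two other lines of work should be compared with ours.
\begin{itemize}
\item[-] The approach of ALM is continued in the journal version (Alj et
al., 2017), in M\'elard (2022) and in Alj et al.\ (2022). As we recall,
the last two already lower the moment condition from order $8$ to order
$4+2\delta$, and we claim no novelty on that point. We have not examined
the full texts of these papers or of the technical appendix. Our
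counterexamples refer to the 2015 statement.
\item[-] General theorems on estimating functions, such as those of Jacod
\& S\o rensen (2018), assume that the normalized Hessian converges on a
fixed neighbourhood. Here a limit is postulated only at the true
parameter, so they do not apply directly.
\end{itemize}

The individual tools are known. The Taylor argument is that of Cram\'er
(1946) and Klimko \& Nelson (1978). Shrinking neighbourhoods appear in
Sweeting (1980) and Fahrmeir \& Kaufmann (1985). Lemma~\ref{l:lln}
combines truncation of the past, as in Ibragimov (1962), with Rajchman's
subsequence argument (Chung, 2001, Section~5.1). Lemma~\ref{l:osc} uses a
standard covering argument. The moving average expansion of the residuals
comes from Azrak \& M\'elard (2006) and ALM.

Section~\ref{s:gen} gives a criterion for general time series.
Section~\ref{s:varma} states the main theorem, and Section~\ref{s:ex}
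presents the examples. The theorems are proved in Appendix~\ref{s:proof},
and the assumptions are checked for the examples in
Appendix~\ref{s:check}.

\section{QML estimation in a general time series model}\label{s:gen}

\subsection{Preliminaries}

Let $\{x_t:t\ge1\}$ be an $\R^r$-valued process with natural filtration
$\{F_t\}$, whose law depends on a parameter $\theta$ in an open set
$\Theta\subset\R^m$. The symbols $P$ and $E$ refer to the true value
$\theta^0$. We write $|\cdot|$ for the Euclidean or Frobenius norm,
$\|Z\|_a=(E|Z|^a)^{1/a}$, and $\partial_i,\partial_{ij},\partial_{ijl}$
for derivatives in $\theta$. The letter $C$ denotes non-random constants
that depend neither on time indices nor on $\theta$.

Put $e_t(\theta)=x_t-E_\theta(x_t\mid F_{t-1})$. Let $\Sigma_t(\theta)$ be
its conditional covariance matrix under $\theta$, assumed invertible, and
let $\Lambda_t(\theta)=\Sigma_t(\theta)^{-1}$. These functions of $\theta$
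are assumed twice continuously differentiable. Up to a constant, minus the
Gaussian log-likelihood is
\[
Q_n(\theta)=\frac12\sum_{t=1}^n\alpha_t(\theta),\qquad
\alpha_t=-\log\det\Lambda_t+e_t^T\Lambda_te_t .
\]
The score $s_t=\frac12\nabla\alpha_t(\theta^0)$ has components
\begin{equation}\label{score}
s_{ti}=(\partial_ie_t)^T\Lambda_te_t
+\tfrac12\bigl\{e_t^T(\partial_i\Lambda_t)e_t
-\tr(\Sigma_t\,\partial_i\Lambda_t)\bigr\},
\end{equation}
evaluated at $\theta^0$. Every factor other than $e_t$ itself is
$F_{t-1}$-measurable. Hence $\{s_t\}$, when integrable, is a martingale
difference sequence. We set $W_n=n^{-1}\sum_{t=1}^nE(s_ts_t^T)$.

\subsection{A criterion on shrinking balls}

Let $U\subset\Theta$ be a closed ball with centre $\theta^0$ and radius
$\rho>0$. For a fixed $\beta\in(0,1/2)$, let $U_n$ be the concentric
closed ball of radius $\rho_n=\rho n^{-\beta}$. Consider the following
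conditions.
\begin{description}
\item[$\Cb_{2.1}$:] $\sup_t\|s_t\|_{2+\delta}<\infty$ for some $\delta>0$.
\item[$\Cb_{2.2}$:]
$\sup_{\theta\in U_n}|n^{-1}\nabla^2Q_n(\theta)-V|\to0$ a.s., where $V$ is
non-random and positive definite.
\item[$\Cb_{2.3}$:] $n^{-1}\sum_{t=1}^nE(s_ts_t^T\mid F_{t-1})-W_n\to0$
a.s.
\end{description}

\begin{theorem}\label{t:gen}
Under $\Cb_{2.1}$ and $\Cb_{2.2}$ there are estimators
$\widehat\theta_n\to\theta^0$ such that, almost surely, $Q_n$ has a local
minimum at $\widehat\theta_n$ for all large $n$. If also $\Cb_{2.3}$ holds
and $W_n\to W$, then $n^{1/2}(\widehat\theta_n-\theta^0)$ converges in law
to $\mathcal N(0,V^{-1}WV^{-1})$.
\end{theorem}

\begin{remark}
This contains the general Theorems 2.1 and 2.2 of ALM, whose assumptions
we denote by their labels $\Hb$. Indeed $\Hb_{2.1}$ implies $\Cb_{2.1}$,
and $\Hb_{2.5}$ is $\Cb_{2.3}$. By \eqref{mlln} below, $\Hb_{2.2}$ and
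$\Hb_{2.3}$ give $n^{-1}\nabla^2Q_n(\theta^0)\to V$ a.s. The
Klimko--Nelson condition $\Hb_{2.4}$ makes the oscillation of
$n^{-1}\nabla^2Q_n$ on $U_n$ a.s.\ $O(\rho_n)$, and $\Cb_{2.2}$ follows.
\end{remark}

\section{Time-dependent VARMA models}\label{s:varma}

\subsection{Definition and notation}

Let $\epsilon_1,\epsilon_2,\dots$ be independent centred $r$-vectors with
a common invertible covariance matrix $\Sigma$. Let $A_{ti}(\theta)$,
$B_{tj}(\theta)$ and $g_t(\theta)$ be deterministic $r\times r$ matrices.
In the tdVARMA$(p,q)$ model, the residuals and their covariance matrices
are given by
\begin{equation}\label{model}
\begin{gathered}
x_t=\sum_{i=1}^pA_{ti}(\theta)x_{t-i}+e_t(\theta)
+\sum_{j=1}^qB_{tj}(\theta)e_{t-j}(\theta),\\
\Sigma_t(\theta)=g_t(\theta)\Sigma g_t(\theta)^T,
\end{gathered}
\end{equation}
with $x_t=e_t(\theta)=0$ for $t<1$. The data are generated by
\eqref{model} at $\theta^0$, with
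$e_t(\theta^0)=u_t:=g_t(\theta^0)\epsilon_t$. As in ALM, the matrix
$\Sigma$ is held fixed in $Q_n$.

\subsection{The moving average representation}

By induction in \eqref{model}, $F_t$ is generated by $u_1,\dots,u_t$, and
\begin{equation}\label{ma}
e_t(\theta)=u_t+\sum_{k=1}^{t-1}\psi_{t0k}(\theta)u_{t-k}.
\end{equation}
The matrices $\psi_{t0k}(\theta)$ are polynomials in the model
coefficients at $\theta$ and at $\theta^0$, and $\psi_{t0k}(\theta^0)=0$.
Following ALM, we write $\psi_{tik}=\partial_i\psi_{t0k}$,
$\psi_{tijk}=\partial_{ij}\psi_{t0k}$ and
$\psi_{tijlk}=\partial_{ijl}\psi_{t0k}$.

\subsection{Asymptotic results}

The following assumptions are made for all $t$, $k$ and $i,j,l$.
\begin{description}
\item[$\Cb_{3.1}$:] The matrices $A_{ti}$, $B_{tj}$ and $g_t$ are of class
$C^3$ on $\Theta$.
\item[$\Cb_{3.2}$:]
$|\psi_{tik}(\theta^0)|+|\psi_{tijk}(\theta^0)|\le C\phi^k$ for some
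$\phi\in(0,1)$.
\item[$\Cb_{3.3}$:] At $\theta^0$, the matrices $g_t$, $\Lambda_t$,
$\partial_i\Lambda_t$ and $\partial_{ij}\Lambda_t$ are bounded in $t$.
\item[$\Cb_{3.4}$:] $\sup_t\|\epsilon_t\|_{4+2\delta}<\infty$ for some
$\delta>0$.
\item[$\Cb_{3.5}$:] There is a positive definite matrix $V$ such that, at
$\theta^0$,
\[
\frac1n\sum_{t=1}^n\Bigl[E\{(\partial_ie_t)^T\Lambda_t\,\partial_je_t\}
+\tfrac12\tr\{\Lambda_t(\partial_i\Sigma_t)\Lambda_t(\partial_j\Sigma_t)\}
\Bigr]\to V_{ij}.
\]
\item[$\Cb_{3.6}$:] For all $\theta$ in some closed ball
$U\subset\Theta$ with centre $\theta^0$ and radius $\rho>0$,
\[
\sum_{k=1}^{t-1}|\psi_{tijlk}(\theta)|^2\le C,\qquad
|\partial_{ijl}\Lambda_t(\theta)|^2\le C .
\]
\end{description}

\begin{remark}\label{r:comp}
Conditions $\Cb_{3.1}$--$\Cb_{3.5}$ follow from ALM's assumptions as
printed: respectively from $\Hb_{3.1}$; from $\Hb_{3.2}$, with
$\phi=\Phi^{1/2}$; from $\Hb_{3.3}$ and $\Hb_{3.5}$; from $\Hb_{3.4}$,
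with $\delta=2$; and from $\Hb_{3.6}$. Condition $\Cb_{3.6}$ is the
correction. It consists of their bounds $N_5$ and $K_3$, which they impose
at $\theta^0$ only.

The rest of $\Hb_{3.1}$--$\Hb_{3.7}$ is not needed. It consists of
geometric bounds on the tail sums of the second and fourth powers of the
norms in $\Cb_{3.2}$, bounds on $\partial_i\Sigma_t$ and
$\partial_{ij}\Sigma_t$ at $\theta^0$, bounds on the moments of
$\epsilon_t$ up to order eight, and $\Hb_{3.7}$. The last requires two
normalized multiple sums to be $O(1/n)$. Each term of these sums contains
a factor $\psi_{t+d,i,k+d}(\theta^0)$ with $k,d\ge1$.
\end{remark}

\begin{theorem}\label{t:main}
Under $\Cb_{3.1}$--$\Cb_{3.6}$ there is a sequence of estimators
$\widehat\theta_n$ with the following properties.
\begin{itemize}
\item[(i)] $\widehat\theta_n\to\theta^0$ a.s. For each $\varepsilon>0$
there are an integer $n_0$ and an event of probability greater than
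$1-\varepsilon$ on which $Q_n$ has a local minimum at $\widehat\theta_n$
for all $n>n_0$.
\item[(ii)] $n^{1/2}(\widehat\theta_n-\theta^0)$ converges in law to
$\mathcal N(0,V^{-1}WV^{-1})$, provided that the limit
\[
W=\lim_{n\to\infty}\frac1{4n}\sum_{t=1}^n
E\{\nabla\alpha_t(\theta^0)\nabla\alpha_t(\theta^0)^T\}
\]
exists.
\end{itemize}
\end{theorem}

\begin{remark}
ALM define $W$ by the same limit and so also presuppose its existence. We
do not need $W$ to be invertible. Condition $\Cb_{3.6}$ is used only in
Lemma~\ref{l:osc}, whose conclusion also follows from $\Hb_{2.4}$. Our
proof therefore also covers the other natural correction of ALM's
statement, in which $\Hb_{2.4}$ is added as an assumption.
\end{remark}

\section{Examples}\label{s:ex}

The models below satisfy $\Hb_{3.1}$--$\Hb_{3.7}$ as printed, with $V$ and
$W$ positive definite (see Appendix~\ref{s:check}). They show why the
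correction is needed and play no part in the proof. The step that fails in
ALM is in their Section~A.3.2, where $\Hb_{2.4}$ is reduced to a bound on
third derivatives at the single point $\theta^0$.

\subsection{Example 1: no consistent local minimum}

Take $r=1$, $\Theta=\R^3$, $\theta^0=0$ and $\Sigma=1$. Let $v_t$ run
cyclically through the three coordinate vectors. Let
$\chi:\R^3\to[0,1]$ be smooth, with $\chi(z)=1$ for $|z|\le1$ and
$\chi(z)=0$ for $|z|\ge2$. Put $a_t(\theta)=\chi(2^t\theta)v_t^T\theta$,
so that $|a_t|\le2^{1-t}$ and $|\nabla a_t|\le C$. Consider two models, in
both of which $x_t=\epsilon_t$.
\begin{itemize}
\item[(a)] Let $p=1$, $q=0$, $A_{t1}=a_t$, $g_t=1$, and let $\epsilon_t$
be uniform on $\{-1,1\}$. With $\eta_t=\epsilon_t\epsilon_{t-1}$ we have
$\nabla\alpha_t=-2(\eta_t-a_t)\nabla a_t$ for $t\ge2$.
\item[(b)] Let $p=q=0$, $g_t=\exp(a_t/2)$, and let $\epsilon_t$ be
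symmetric with $\epsilon_t^2$ uniform on $\{0,2\}$. With
$\eta_t=\epsilon_t^2-1$ we have
$\nabla\alpha_t=\{1-\epsilon_t^2\exp(-a_t)\}\nabla a_t
=-\{\eta_t+O(2^{-t})\}\nabla a_t$.
\end{itemize}
In both cases $\eta_2,\eta_3,\dots$ are independent uniform signs. Put
$R_k=\sum_{t=2}^k\eta_tv_t$. For $|\theta|\le1/2$, let $\tau$ be the
largest $t$ with $|\theta|\le2^{-t}$, and let $\tau=\infty$ if $\theta=0$.
Then $\nabla a_t(\theta)$ equals $v_t$ for $t\le\tau$ and vanishes for
$t\ge\tau+2$. Consequently
\[
|\nabla Q_n(\theta)+\kappa R_{\min(n,\tau)}|\le C,
\]
with $\kappa=1$ in (a) and $\kappa=1/2$ in (b).

The coordinates of $R_k$ are three independent simple random walks with
about $k/3$ steps each, so $P(\kappa|R_k|\le C)=O(k^{-3/2})$. By the
Borel--Cantelli lemma there is an a.s.\ finite $K\ge1$ such that
$\kappa|R_k|>C$ for all $k\ge K$. For every $n\ge K$, the function $Q_n$
then has no critical point in $\{|\theta|\le2^{-K}\}$. Hence no sequence
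of estimators satisfies (i).

Model (a) satisfies the second bound of $\Cb_{3.6}$ everywhere, and model
(b) satisfies the first. So neither bound can be left at $\theta^0$ alone.

\subsection{Example 2: constant coefficients and a degenerate limit}

Requiring the coefficients to be smooth uniformly in $t$ would not be
enough. Take $r=2$, $p=1$, $q=0$, $g_t=I_2$, standard normal $\epsilon_t$,
and
\[
A_{t1}(\theta)=\begin{pmatrix}\theta&0\\0&2+\theta^4\end{pmatrix},
\qquad\theta\in\R,\quad\theta^0=0 .
\]
Put $b_t=\theta x_{t-1,1}$ and $d_t=\theta^4x_{t-1,2}$. Since
$z^2-zw\ge(z^2-w^2)/2$,
\[
\theta Q_n'(\theta)=\sum_{t=1}^n\bigl\{b_t^2-b_t\epsilon_{t1}
+4(d_t^2-d_t\epsilon_{t2})\bigr\}
\ge2\theta^8x_{n-1,2}^2-2\sum_{t=1}^n|\epsilon_t|^2 .
\]
The variable $x_{n-1,2}$ is centred normal with variance $(4^{n-1}-1)/3$.
All critical points therefore satisfy $\theta^8=O_P(n4^{-n})$. Thus
$n^{1/2}\widehat\theta_n\to0$ in probability for any sequence satisfying
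(i), whereas (ii) would give the limit $\mathcal N(0,1)$.

\appendix
\section{Proofs of the theorems}\label{s:proof}

\subsection{Proof of Theorem \ref{t:gen}}

We use two classical facts about real martingale differences $\{\xi_t\}$.
First, if $\sup_t\|\xi_t\|_2<\infty$ and $b>1/2$, then
\begin{equation}\label{mlln}
n^{-b}\sum_{t=1}^n\xi_t\to0\quad\text{a.s.},
\end{equation}
by Kronecker's lemma and the convergence of the $L^2$-bounded martingale
$\sum t^{-b}\xi_t$. Second, if $\sup_t\|\xi_t\|_{2+\delta}<\infty$ and
$n^{-1}\sum_{t\le n}E(\xi_t^2\mid F_{t-1})$ tends in probability to a
constant $\sigma^2\ge0$, then $n^{-1/2}\sum_{t\le n}\xi_t$ converges in
law to $\mathcal N(0,\sigma^2)$. This is Corollary~3.1 of Hall \& Heyde
(1980), the moment bound implying the Lindeberg condition.

Let $\widehat\theta_n$ minimize $Q_n$ over $U_n$. A measurable choice
exists because $Q_n$ is continuous in $\theta$ and $U_n$ is compact
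(Jennrich, 1969, Lemma~2). Clearly $\widehat\theta_n\to\theta^0$. We must
show that $\widehat\theta_n$ is eventually interior to $U_n$.

Let $\lambda>0$ be the smallest eigenvalue of $V$. By \eqref{mlln} with
$b=1-\beta$ and by $\Cb_{2.2}$, almost surely, for all large $n$,
\[
|\nabla Q_n(\theta^0)|<\tfrac14\lambda n\rho_n
\qquad\text{and}\qquad
\nabla^2Q_n\ge\tfrac12\lambda nI_m\ \text{ on }U_n .
\]
For $|h|=\rho_n$, Taylor's formula then gives
\[
Q_n(\theta^0+h)-Q_n(\theta^0)\ge
-|\nabla Q_n(\theta^0)|\rho_n+\tfrac14\lambda n\rho_n^2>0 .
\]
So $\widehat\theta_n$ is interior to $U_n$ and is a local minimizer of
$Q_n$.

For these $n$, the equation $\nabla Q_n(\widehat\theta_n)=0$ reads
\[
n^{1/2}(\widehat\theta_n-\theta^0)=-H_n^{-1}n^{-1/2}\sum_{t=1}^ns_t,
\quad
H_n=\frac1n\int_0^1\nabla^2Q_n\bigl(\theta^0
+z(\widehat\theta_n-\theta^0)\bigr)\,dz .
\]
By $\Cb_{2.2}$, $H_n\to V$ a.s. If $\Cb_{2.3}$ holds and $W_n\to W$, the
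central limit theorem above applies to every linear combination of the
components of $s_t$. Hence $n^{-1/2}\sum_{t\le n}s_t$ converges in law to
$\mathcal N(0,W)$, and Slutsky's lemma ends the proof. \qed

\subsection{Two lemmas}

Stack $e_t(\theta)$ and all its first and second derivatives into one
vector $Y_t(\theta)$, and put $Y_t^0=Y_t(\theta^0)$. By \eqref{ma},
\[
Y_t(\theta)=\sum_{k=0}^{t-1}c_{tk}(\theta)u_{t-k}=c_t(\theta)\bar u_t ,
\]
where $c_t=(c_{t0},\dots,c_{t,t-1})$ is a deterministic matrix and
$\bar u_t$ stacks $u_t,\dots,u_1$. By $\Cb_{3.2}$--$\Cb_{3.4}$ and
Minkowski's inequality,
\begin{equation}\label{mom}
|c_{tk}(\theta^0)|\le C\phi^k,\qquad \|u_t\|_{4+2\delta}\le C,\qquad
\|Y_t^0\|_{4+2\delta}\le C .
\end{equation}
Differentiating $\alpha_t$ twice gives, at every $\theta$,
\begin{equation}\label{hess}
\begin{split}
\partial_{ij}\alpha_t={}&2(\partial_ie_t)^T\Lambda_t\,\partial_je_t
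+\tr\{\Sigma_t(\partial_i\Lambda_t)\Sigma_t(\partial_j\Lambda_t)\}\\
&+e_t^T(\partial_{ij}\Lambda_t)e_t-\tr(\Sigma_t\,\partial_{ij}\Lambda_t)\\
&+2e_t^T\{(\partial_i\Lambda_t)\partial_je_t
+(\partial_j\Lambda_t)\partial_ie_t+\Lambda_t\,\partial_{ij}e_t\}.
\end{split}
\end{equation}
This is a quadratic polynomial in $Y_t(\theta)$ with deterministic
coefficients.

\begin{lemma}\label{l:lln}
Assume $\Cb_{3.1}$--$\Cb_{3.4}$. Let $f_t$ be real polynomials of degree
at most two, with deterministic coefficients bounded in $t$. Then
\[
\frac1n\sum_{t=1}^n\{f_t(Y_t^0)-Ef_t(Y_t^0)\}\to0\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Call the summands $Z_t$. By \eqref{mom}, $\|Z_t\|_2\le C$. For $1\le d<t$,
the truncated sum $Y'=\sum_{k<d}c_{tk}(\theta^0)u_{t-k}$ is independent of
$Z_{t-d}$, and $\|Y_t^0-Y'\|_4\le C\phi^d$. Since
$|f_t(y)-f_t(y')|\le C(1+|y|+|y'|)|y-y'|$, H\"older's inequality gives
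\[
|E(Z_{t-d}Z_t)|=\bigl|E[Z_{t-d}\{f_t(Y_t^0)-f_t(Y')\}]\bigr|\le C\phi^d .
\]
Thus $S_n=\sum_{t\le n}Z_t$ satisfies $ES_n^2\le Cn$, and
\[
M_j=|S_{j^2}|+\sum_{j^2<t<(j+1)^2}|Z_t|
\]
satisfies $\|M_j\|_2\le Cj$. It follows that $\sum_jE(M_j/j^2)^2<\infty$,
so $M_j/j^2\to0$ a.s. Finally, $|S_n|/n\le M_j/j^2$ when
$j^2\le n<(j+1)^2$.
\end{proof}

From now on we take $\gamma=1/(m+2)$ and $\beta=(1-\gamma)/2$. The radius
of $U_t$ then satisfies $\rho_t^2=\rho^2t^{\gamma-1}$.

\begin{lemma}\label{l:osc}
Assume $\Cb_{3.1}$--$\Cb_{3.4}$ and $\Cb_{3.6}$. If $\rho$ is small
enough, then
\[
\frac1n\sup_{\theta\in U_n}
|\nabla^2Q_n(\theta)-\nabla^2Q_n(\theta^0)|\to0\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Consider the matrices $\Lambda_t$ and
$(\psi_{t01},\dots,\psi_{t0,t-1})$ as functions of $\theta$. Uniformly in
$t$, their derivatives of order at most two are bounded at $\theta^0$, and
their third derivatives are bounded on $U$. By the mean value inequality,
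$c_t$, $\Lambda_t$, $\partial_i\Lambda_t$ and $\partial_{ij}\Lambda_t$ are
bounded and Lipschitz on $U$ in the Frobenius norm, uniformly in $t$.
Since $g_t(\theta^0)$ is bounded, $\Lambda_t(\theta^0)\ge C^{-1}I_r$. For
small $\rho$ we thus have $\Lambda_t\ge(2C)^{-1}I_r$ on $U$, so
$\Sigma_t=\Lambda_t^{-1}$ is uniformly bounded and Lipschitz on $U$ too.
The same then holds for all the coefficients of the polynomial
\eqref{hess}. Therefore the variables
\[
D_t=\sup_{\theta\in U_t}
|\nabla^2\alpha_t(\theta)-\nabla^2\alpha_t(\theta^0)|,
\qquad
\Delta_t=\sup_{\theta\in U_t}|Y_t(\theta)-Y_t^0|
\]
satisfy
\begin{equation}\label{D}
D_t\le C\bigl\{\rho_t(1+|Y_t^0|^2)+\Delta_t(1+|Y_t^0|+\Delta_t)\bigr\}.
\end{equation}

To bound $\Delta_t$, take a maximal set $G\subset U_t$ of points at mutual
distances greater than $\rho_tt^{-\gamma}$. By comparison of volumes, $G$
has at most $(3t^\gamma)^m$ points. By maximality, each point of $U_t$ is
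within $\rho_tt^{-\gamma}$ of $G$. As $c_t$ is Lipschitz,
\[
\Delta_t^2\le2\sum_{\theta\in G}|\{c_t(\theta)-c_t(\theta^0)\}\bar u_t|^2
+C\rho_t^2t^{-2\gamma}|\bar u_t|^2 .
\]
The $u_t$ are independent and centred, with bounded covariance matrices.
Hence $E|\bar u_t|^2\le Ct$, and $E|c\,\bar u_t|^2\le C|c|^2$ for every
deterministic matrix $c$. Since $m\gamma=1-2\gamma$, we obtain
\[
E\Delta_t^2\le C\rho_t^2(t^{m\gamma}+t^{1-2\gamma})\le Ct^{-\gamma}.
\]

Now \eqref{D}, \eqref{mom} and the Cauchy--Schwarz inequality give
$ED_t\le C(\rho_t+t^{-\gamma/2})$. Thus $\sum_tD_t/t$ has finite
expectation and converges a.s. By Kronecker's lemma,
$n^{-1}\sum_{t\le n}D_t\to0$ a.s. This average bounds the quantity in the
statement, because $U_n\subset U_t$ for $t\le n$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

We check the three conditions of Theorem~\ref{t:gen}. Condition
$\Cb_{2.1}$ follows from \eqref{score}, \eqref{mom} and $\Cb_{3.3}$.

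For $\Cb_{2.2}$, evaluate \eqref{hess} at $\theta^0$. There $e_t=u_t$ is
centred, has covariance matrix $\Sigma_t$, and is independent of the
derivatives of $e_t$. The second and third lines of \eqref{hess} therefore
have mean zero. Since
$\Sigma_t\,\partial_i\Lambda_t=-(\partial_i\Sigma_t)\Lambda_t$, the mean
of the first line is twice the summand in $\Cb_{3.5}$. So
$n^{-1}E\nabla^2Q_n(\theta^0)\to V$. Lemma~\ref{l:lln} gives
$n^{-1}\nabla^2Q_n(\theta^0)\to V$ a.s., and Lemma~\ref{l:osc} makes this
convergence uniform on $U_n$.

For $\Cb_{2.3}$, multiply two copies of \eqref{score} and integrate out
$u_t$. This shows that $E(s_{ti}s_{tj}\mid F_{t-1})$ is a polynomial of
degree at most two in $\partial_ie_t(\theta^0)$ and
$\partial_je_t(\theta^0)$. Its coefficients are deterministic and bounded,
being built from $\Lambda_t$, its first derivatives and the moments of
$u_t$ of order at most four. Lemma~\ref{l:lln} gives $\Cb_{2.3}$.

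Theorem~\ref{t:gen} now yields strong consistency and (ii). It also shows
that the events
$\{Q_n\text{ has a local minimum at }\widehat\theta_n\text{ for all }
n>n_0\}$ increase with $n_0$ to an event of probability one. This is the
rest of (i). \qed

\section{Checking the assumptions}\label{s:check}

\subsection{The examples of Section \ref{s:ex}}

We check ALM's printed assumptions, described in Remark~\ref{r:comp}. In
all three models the coefficients are smooth and the $\epsilon_t$ are
i.i.d.\ with all moments finite. At $\theta^0$ we have $g_t=\Sigma_t=I_r$,
and the derivatives of $\Sigma_t$ and $\Lambda_t$ up to order three are
bounded in $t$. Indeed $\Sigma_t$ is constant except in Example~1(b),
where it equals $\exp(v_t^T\theta)$ near $0$. This gives $\Hb_{3.1}$ and
$\Hb_{3.3}$--$\Hb_{3.5}$.

At $\theta^0$, the second and third derivatives of $e_t$ vanish. The first
derivatives are $-v_{ti}\epsilon_{t-1}$ in Example~1(a), zero in
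Example~1(b), and $-(\epsilon_{t-1,1},0)^T$ in Example~2. Thus, at
$\theta^0$, $\psi_{ti1}$ is bounded, $\psi_{tik}=0$ for $k\ge2$, and
$\psi_{tijk}=\psi_{tijlk}=0$. So $\Hb_{3.2}$ holds, and both sums in
$\Hb_{3.7}$ are zero.

Finally, $\Hb_{3.6}$ holds and $W$ exists. From \eqref{score} and the
formula in $\Cb_{3.5}$, the pair $(V,W)$ is $(I_3/3,I_3/3)$ in
Example~1(a), $(I_3/6,I_3/12)$ in Example~1(b), and $(1,1)$ in Example~2.

\subsection{The examples of ALM}

Condition $\Cb_{3.6}$ holds in the two tdVAR(1) models that ALM verify and
simulate. In both, $A_{t1}(\theta)$ is affine in $\theta$, so
$\psi_{tijlk}$ vanishes identically. In the first, $\Lambda_t$ does not
depend on $\theta$. In the second,
\[
g_t(\theta)=\begin{pmatrix}\exp(-\eta_{11}z)&1\\-1&\exp(-\eta_{22}z)
\end{pmatrix},\qquad z=\sin(ct),
\]
where $\eta_{11}$ and $\eta_{22}$ are components of $\theta$ and $c$ is a
constant. The determinant exceeds one. Hence $\Lambda_t(\theta)$ is a
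fixed smooth function of $(\theta,z)$, and its third derivatives are
bounded on the compact set $U\times[-1,1]$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}

\item Alj, A., Azrak, R., Ley, C. \& M\'elard, G. (2016). Technical
appendix to ``Asymptotic properties of QML estimators for VARMA models
with time-dependent coefficients''. ECARES Working Paper 2016-42.

\item Alj, A., Azrak, R., Ley, C. \& M\'elard, G. (2017). Asymptotic
properties of QML estimators for VARMA models with time-dependent
coefficients. \emph{Scand. J. Stat.} \textbf{44}, 617--635.

\item Alj, A., Azrak, R. \& M\'elard, G. (2022). General estimation
results for tdVARMA array models. ECARES Working Paper 2022-25.

\item Alj, A., Ley, C. \& M\'elard, G. (2015). Asymptotic properties of
QML estimators for VARMA models with time-dependent coefficients: Part I.
arXiv:1506.01606.

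\item Azrak, R. \& M\'elard, G. (2006). Asymptotic properties of
quasi-maximum likelihood estimators for ARMA models with time-dependent
coefficients. \emph{Stat. Inference Stoch. Process.} \textbf{9}, 279--330.

\item Bibi, A. \& Francq, C. (2003). Consistent and asymptotically normal
estimators for cyclically time-dependent linear models. \emph{Ann. Inst.
Statist. Math.} \textbf{55}, 41--68.

\item Chung, K. L. (2001). \emph{A course in probability theory}, 3rd edn.
Academic Press, San Diego.

\item Cram\'er, H. (1946). \emph{Mathematical methods of statistics}.
Princeton University Press, Princeton.

\item Dahlhaus, R. (2000). A likelihood approximation for locally
stationary processes. \emph{Ann. Statist.} \textbf{28}, 1762--1794.

\item Fahrmeir, L. \& Kaufmann, H. (1985). Consistency and asymptotic
normality of the maximum likelihood estimator in generalized linear
models. \emph{Ann. Statist.} \textbf{13}, 342--368.

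\item Hall, P. \& Heyde, C. C. (1980). \emph{Martingale limit theory and
its application}. Academic Press, New York.

\item Hannan, E. J. \& Deistler, M. (1988). \emph{The statistical theory
of linear systems}. Wiley, New York.

\item Ibragimov, I. A. (1962). Some limit theorems for stationary
processes. \emph{Theory Probab. Appl.} \textbf{7}, 349--382.

\item Jacod, J. \& S\o rensen, M. (2018). A review of asymptotic theory of
estimating functions. \emph{Stat. Inference Stoch. Process.} \textbf{21},
415--434. arXiv:1711.10900.

\item Jennrich, R. I. (1969). Asymptotic properties of non-linear least
squares estimators. \emph{Ann. Math. Statist.} \textbf{40}, 633--643.

\item Klimko, L. A. \& Nelson, P. I. (1978). On conditional least squares
estimation for stochastic processes. \emph{Ann. Statist.} \textbf{6},
629--642.

\item Kwoun, G. H. \& Yajima, Y. (1986). On an autoregressive model with
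time-dependent coefficients. \emph{Ann. Inst. Statist. Math.} \textbf{38},
297--309.

\item M\'elard, G. (2022). An indirect proof for the asymptotic properties
of VARMA model estimators. \emph{Econom. Stat.} \textbf{21}, 96--111.

\item Sweeting, T. J. (1980). Uniform asymptotic normality of the maximum
likelihood estimator. \emph{Ann. Statist.} \textbf{8}, 1375--1381.

\end{list}

\end{document}
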